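# Bypassing the Frozen Context: Looped Transformers Rival Conjugate Gradient by Writing Their Own Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear looped Transformer can run gradient descent on the examples in its prompt. Chen, Li, Liang, Shi and Song used this to generate a vector with a prescribed label, to accuracy $\epsilon$, in $O(\kappa\log(1/\epsilon))$ loops, where $\kappa$ is the condition number of the prompt. A labeled vector has the format of an example, yet their model never adds one to its context. We show that doing so improves the dependence on $\kappa$ exponentially.

Our model uses their attention layer and mask, with identity weights and a constant step size, and appends one generated example per loop. In dimension $d$ it needs $O(\min\{d\log(2\kappa)+\log(1/\epsilon),\ \sqrt\kappa\log(1/\epsilon)\})$ loops, without knowing $\kappa$. On every prompt it keeps pace with conjugate gradient up to logarithmic terms, although it never divides or normalizes. With a frozen context, $\Omega(\sqrt\kappa\log(1/\epsilon))$ attention calls are necessary for all weights, even when $d=2$. We also show that the model is instance optimal, up to a constant factor and an additive $O(\log(1/\epsilon))$, among Krylov methods with bounded coefficients.

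## 1 INTRODUCTION

In-context learning is the ability of a Transformer to infer a task from examples in its prompt. For linear tasks, one attention layer can carry out a gradient step [vONR+23, ACDS23], and looping the layer gives multi-step gradient descent [GSR+24a].

Chen, Li, Liang, Shi and Song [CLL+25] studied this mechanism for *linear vector generation*. The prompt holds examples $(x_i,\langle x_i,\theta^*\rangle)$ and a target $\alpha$, and the model must output $v$ with $\langle v,\theta^*\rangle\approx\alpha$. Their mask is designed for text generation: the last token reads the examples, which stay fixed. They obtained error $|\alpha|\exp(-T/(2\kappa))$ after $T$ loops. This is efficient for well-conditioned prompts, and their experiments reduce $\kappa$ by supplying more examples.

However, this model produces labeled vectors itself, and a text generator appends what it produces to its context. Such examples carry no new information about $\theta^*$, but they do change the Gram matrix. This leads to our question:

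> *Can a looped Transformer repair the condition number of its prompt by writing its own examples, at a lower cost than solving the problem directly?*

The answer is yes. Beside the query we keep a second token, the *writer*. Both pass through the same layer. After each loop, the writer is doubled and a copy is appended to the context.

**Theorem 1.1** (Main result. Informal version of Theorem 4.5). *With identity weights and a constant step size, this model outputs a vector within $\epsilon|\alpha|$ of $\alpha\theta^*$ after*
$$O\big(\min\{k\log(2\kappa)+\log(1/\epsilon),\ \sqrt\kappa\log(1/\epsilon)\}\big)$$
*loops. Here $k\le d$ is the number of iterations that conjugate gradient needs to reach error $\epsilon/2$ on the same prompt.*

For example, take $d=4$, $\kappa=10^{12}$ and $\epsilon=10^{-6}$. In exact arithmetic, 184 loops suffice. With a frozen context, any choice of weights needs more than $6.9$ million attention calls in the worst case.

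The idea is that the layer damps the writer in directions that the context covers well, while doubling amplifies it in the other directions. Each write improves coverage along the writer, and this feedback keeps the writer bounded. A vector that stays bounded through $T$ doublings must have been contracted by $2^{-T}$ by the layers, whatever the condition number. We then transfer this contraction to the query.

### 1.1 Our Contributions

- We show that all written examples are correctly labeled (Theorem 4.4). For almost every prompt they bring the condition number down to at most 8 (Theorem 5.4).
- We give an exact error formula (Theorem 5.1) and an inequality comparing the model with every polynomial method (Theorem 5.3). A variant handles noisy labels (Theorem 5.5).
- We prove a trade-off between attention calls and writes that holds for all weights (Theorem 6.2). For fixed $d\ge2$ and $\epsilon$, the optimal number of calls is $\Theta(\log\kappa)$ with writing and $\Omega(\sqrt\kappa)$ without it.
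- We prove instance optimality among Krylov methods with bounded coefficients. In that class, $d\log\kappa$ is the optimal worst-case order when $\kappa\ge d^3$ (Theorem 6.4).

### 1.2 Roadmap

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 describes what the model computes and states the main theorem. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes.

## 2 RELATED WORK

### 2.1 In-context Learning with a Fixed Gram Matrix

We take the task, layer and mask from [CLL+25]. For regression with attention that leaves the features unchanged, [GSR+24b] achieves depth $O(\sqrt\kappa\log(1/\epsilon))$ using Chebyshev steps tuned to $\kappa$. That paper also proves depth lower bounds of order $\sqrt\kappa$ for such attention and $\log\kappa$ for unrestricted attention. Our Theorem 6.2 extends this type of degree argument to count writes. Loop connections [CCXD26] add momentum to a looped model and also keep the Gram matrix fixed.

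### 2.2 Preconditioning and Generated Tokens

Transformers that update the example tokens can precondition the data or run Newton-type iterations [vONR+23, FCJS24, VvOSG24, LGDS25, LHGS26]. Constructions of this kind reach depth logarithmic in $\kappa$, so they use fewer sequential steps than ours. However, they let the examples attend to one another and recompute all $n$ of them in every layer. At fixed accuracy, this costs order $n\log\kappa$ token updates. Our model never changes an existing example and uses $O(d\log\kappa)$ updates, independently of $n$.

The closest work on generated tokens is [HWL25]. There, a one-layer model appends its iterates as a chain of thought. The iterates occupy separate coordinates from the examples, and the resulting algorithm is ordinary gradient descent. Ott [Ott26] discusses how self-generated tokens can degrade a context.

### 2.3 Iterative Methods

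Our benchmark is conjugate gradient [HS52], whose step lengths are quotients of inner products. Several of our tools have classical relatives. Low-rank commutators underlie displacement structure [KKM79]. Determinant potentials are standard for quasi-Newton methods, where the quantity $d\log\kappa$ also appears [BN89, RN21]. Our second lower bound combines the usual tridiagonal hard instance [Nes04] with a coefficient restriction in the spirit of [Mor73]. We know of no earlier analysis of the iteration (1) below.

## 3 PRELIMINARY

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\preceq$ for the semidefinite order. The first $d$ coordinates of $z$ are $z_{1:d}$. For a polynomial $p(\lambda)=\sum_jp_j\lambda^j$, let
$$\|p\|_*:=\sum_j8^j|p_j|.$$
This norm is submultiplicative. The Chebyshev polynomial of degree $k$ is $\mathcal T_k$. Asymptotic statements assume $0<\epsilon\le1/2$.

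### 3.2 In-context Learning

**Definition 3.1** (Prompt and errors). A prompt consists of $X\in\mathbb R^{n\times d}$ of rank $d$, labels $y=X\theta^*$ with $\|\theta^*\|=1$, and a target $\alpha\ne0$. The *generation error* of an output $v$ is $|\langle v,\theta^*\rangle-\alpha|$. Its *recovery error* is
$$\mathrm{err}(v):=\|v/\alpha-\theta^*\|.$$

By Cauchy–Schwarz, the generation error is at most $|\alpha|\,\mathrm{err}(v)$. We state our main upper bounds for the recovery error.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $X^\top X$. The model is given a number $L\ge\lambda_1$, and we set
$$H:=X^\top X/L,\qquad \kappa:=L/\lambda_d.$$
The choice $L=\lambda_1$ gives the setting of [CLL+25].

### 3.3 Linear Looped Transformer with Write-back

**Definition 3.2** (Attention call). Let $C$ be a context matrix with rows in $\mathbb R^{d+1}$, and let $Z$ be $C$ with the row $z^\top$ appended. The layer of [CLL+25] is $(M\circ(ZQZ^\top))ZP$, where $\circ$ is the entrywise product. The mask $M$ has last row $(1,\dots,1,0)$ and is zero elsewhere. Only the last row of the result can be nonzero. As a column, it equals
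$$\mathsf a(C,z;Q,P):=P^\top C^\top CQ^\top z.$$
One evaluation of $\mathsf a$ is an *attention call*. We abbreviate $\mathsf a(C,z):=\mathsf a(C,z;I,I)$.

**Definition 3.3** (Write-back Transformer). Let $\eta=1/(2L)$. Initialize the context, query and writer by
$$C^{(0)}=[X,\ y],\qquad z^{(0)}=\alpha e_{d+1},\qquad w^{(0)}=\sqrt\eta\;\mathsf a(C^{(0)},e_{d+1}).$$
One loop computes
$$\begin{aligned}
z^{(t+1)}&=z^{(t)}-\eta\,\mathsf a(C^{(t)},z^{(t)}),\\
w^{(t+1)}&=2\big(w^{(t)}-\eta\,\mathsf a(C^{(t)},w^{(t)})\big),
\end{aligned}$$
and appends the row $w^{(t+1)\top}$ to $C^{(t)}$ to form $C^{(t+1)}$. The output is $v^{(T)}:=-2z^{(T)}_{1:d}$.

Thus $T$ loops use $2T+1$ calls and $T$ writes.

### 3.4 Polynomial Methods

We use two standard facts; see, for example, [Gre97].

**Fact 3.4.** Let $\theta_{\rm CG}^{(k)}$ be the $k$-th conjugate gradient iterate for $X^\top X\theta=X^\top y$, started at zero. Then $\theta^*-\theta_{\rm CG}^{(k)}=p(H)\theta^*$, where $p$ is a product of at most $k$ factors $1-\lambda/\nu$ with $\nu\in[1/\kappa,1]$. Moreover, $\theta_{\rm CG}^{(d)}=\theta^*$.

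**Fact 3.5.** For $x\ge1$,
$$\tfrac12\big(x+\sqrt{x^2-1}\big)^k\le\mathcal T_k(x)\le\big(x+\sqrt{x^2-1}\big)^k.$$
For $\kappa>1$, every polynomial $f$ of degree at most $k$ with $f(0)=1$ satisfies
$$\max_{[1/\kappa,1]}|f|\ \ge\ 1\big/\mathcal T_k\big(\tfrac{\kappa+1}{\kappa-1}\big)\ \ge\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.$$

## 4 EXAMPLE GENERATION IN LOOPED TRANSFORMER

We first reduce a single loop to a matrix recursion. We then show that the recursion stays bounded and express the output in terms of it.

**Definition 4.1.** Symmetric matrices $A_t$ and vectors $w_t$ form a *write-back sequence* if $w_0w_0^\top\preceq A_0\preceq I$ and
$$w_{t+1}=2(I-A_t)w_t,\qquad A_{t+1}=A_t+w_{t+1}w_{t+1}^\top.\tag{1}$$
We set $\Phi_0=I$ and $\Phi_{t+1}=(I-A_t)\Phi_t$, so that $w_t=2^t\Phi_tw_0$.

For the analysis, define
$$E:=\begin{bmatrix}I_d\\ \theta^{*\top}\end{bmatrix},\qquad V:=\operatorname{range}(E),\qquad S:=H/2.$$
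The space $V$ consists of the correctly labeled tokens $(x,\langle x,\theta^*\rangle)$. Since $E^\top E=I+\theta^*\theta^{*\top}$, the singular values of $E$ lie in $[1,\sqrt2]$.

**Lemma 4.2** (Single loop). *In Definition 3.3, the matrices $A_t:=\eta\,C^{(t)\top}C^{(t)}$ and vectors $w_t:=\sqrt\eta\,w^{(t)}$ form a write-back sequence, with*
$$A_0=ESE^\top,\qquad w_0=ES\theta^*,\qquad z^{(t)}=\alpha\Phi_te_{d+1}.$$

*Proof.* We have $\eta\,\mathsf a(C^{(t)},u)=A_tu$ for every $u$. This gives (1) and the formula for $z^{(t)}$. From $C^{(0)}=XE^\top$ we get $A_0=ESE^\top$, so $\|A_0\|\le\|E\|^2\|S\|\le1$. Finally, $w_0=A_0e_{d+1}=ES\theta^*$, and therefore $w_0w_0^\top\preceq A_0^2\preceq A_0$. ∎

Appending rows enlarges the Gram matrix, which could make the fixed step size unstable. The next lemma rules this out and explains the factor 2 in the writer's update.

**Lemma 4.3** (Stability). *Every write-back sequence satisfies $w_tw_t^\top\preceq A_t\preceq I$ for all $t$. In particular, $\|w_t\|\le1$ and $\|\Phi_t\|\le1$.*

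*Proof.* Assume the claim at time $t$, and put $B=I-A_t\succeq0$. Since $A_t\succeq w_tw_t^\top$,
$$w_t^\top Bw_t\le\|w_t\|^2-\|w_t\|^4\le1/4.$$
For every vector $u$,
$$\langle u,w_{t+1}\rangle^2=4(u^\top Bw_t)^2\le4(u^\top Bu)(w_t^\top Bw_t)\le u^\top Bu,$$
where the first step uses (1), the second is Cauchy–Schwarz for the form $B$, and the third uses the previous display. Hence $A_{t+1}\preceq A_t+B=I$. Also $A_{t+1}\succeq w_{t+1}w_{t+1}^\top$, because $A_t\succeq0$. ∎

**Theorem 4.4** (Output). *Every written token lies in $V$, and every $A_t$ has range $V$. With $\xi_t:=\Phi_tE\theta^*\in V$, the output is*
$$v^{(T)}=\alpha\big(\theta^*-(\xi_T)_{1:d}\big).$$
*In particular, $\mathrm{err}(v^{(T)})\le\|\xi_T\|$.*

*Proof.* By Lemma 4.2, $w_0\in V$ and $A_0$ has range $V$. The recursion (1) preserves both properties.

The vector $\nu=(-\theta^*,1)$ is orthogonal to $V$, so $A_t\nu=0$ and $\Phi_t\nu=\nu$. Since $\|\theta^*\|=1$, we have $E\theta^*=(\theta^*,1)$, and so $2e_{d+1}=E\theta^*+\nu$. Thus $2z^{(T)}=\alpha(\xi_T+\nu)$. Taking the first $d$ coordinates gives the formula. ∎

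We can now state our main result. The same model satisfies all three bounds at every time $T$.

**Theorem 4.5** (Main result. Formal version of Theorem 1.1). *For every prompt and every $T\ge1$, the output of Definition 3.3 satisfies:*

*(a)* $\displaystyle \mathrm{err}(v^{(T)})\le2^{-T}\prod_{i=1}^d\frac{2L}{\lambda_i}\le2^{-T}(2\kappa)^d$.

*(b)* $\displaystyle \mathrm{err}(v^{(T)})\le\sqrt2\,\|\theta_{\rm CG}^{(k)}-\theta^*\|+(2/3)^T(9\kappa)^k$ *for every $k\ge0$.*

*(c)* $\displaystyle \mathrm{err}(v^{(T)})\le11\exp\big(-T/(12\sqrt\kappa)\big)$.

The proof is in Section 5.3.

**Comparison with Previous Works.** Theorem 4.5 of [CLL+25] bounds the generation error by $|\alpha|e^{-T/(2\kappa)}$. Our model also satisfies that bound. Indeed, $A_t\succeq A_0\succeq I/(2\kappa)$ on $V$, so $\|\xi_T\|\le\sqrt2\,e^{-T/(2\kappa)}$. Writing $\xi_T=Ex$, the generation error is $|\alpha|\,|\langle x,\theta^*\rangle|\le|\alpha|\,\|\xi_T\|/\sqrt2$.

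Part (c) matches the order of the Chebyshev construction in [GSR+24b], without its dependence of the weights on $\kappa$ and on the layer. Parts (a) and (b) go beyond it. In part (a), the bound halves in every loop and $\kappa$ enters only the prefactor.

## 5 ERROR CONVERGENCE

By Theorem 4.4, it remains to bound $\xi_T$. We give an exact formula and then a comparison inequality.

### 5.1 A Determinant Identity

In this subsection, $A_t$ is regarded as a positive definite operator on the $d$-dimensional space $V$. Its inverse and determinant are taken there.

**Theorem 5.1.** *For all $t\ge0$,*
$$\xi_t=2^{-t}\,\frac{\det A_t}{\det S}\,A_t^{-1}w_t.$$

*Proof.* Let $s_t=2^{-t}\det A_t/\det S$. We show by induction that $A_t\xi_t=s_tw_t$.

We have $\det A_0=\det(SE^\top E)=2\det S$, so $s_0=2$. Also $A_0\xi_0=ESE^\top E\theta^*=2w_0$. This proves the base case.

If the claim holds at time $t$, then
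$$A_t\xi_{t+1}=(I-A_t)A_t\xi_t=\frac{s_t}2w_{t+1}.$$
Consequently,
$$\begin{aligned}
A_{t+1}\xi_{t+1}&=\frac{s_t}2\big(A_t+w_{t+1}w_{t+1}^\top\big)A_t^{-1}w_{t+1}\\
&=\frac{s_t}2\big(1+w_{t+1}^\top A_t^{-1}w_{t+1}\big)w_{t+1}\\
&=s_{t+1}w_{t+1},
\end{aligned}$$
where the first step uses (1) and the previous display, the second expands the product, and the third is the matrix determinant lemma. ∎

### 5.2 Comparison with Polynomial Methods

For a write-back sequence, define
$$\mu_t(u):=2^t\|\Phi_tu\|.$$
Lemma 4.3 gives $\mu_t(w_0)=\|w_t\|\le1$. The following lemma passes such a bound from $u$ to $A_0u$, even though the matrices $A_t$ need not commute.

**Lemma 5.2.** *For every write-back sequence, every vector $u$ and every $t\ge1$,*
$$\mu_t(A_0u)\le\sum_{i=1}^t\mu_i(u).$$

*Proof.* We claim that
$$A_t\Phi_t-\Phi_tA_0=\sum_{i=1}^t2^{i-t}\,w_tw_i^\top\Phi_i.\tag{2}$$
Both sides vanish at $t=0$. By (1),
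$$A_{t+1}\Phi_{t+1}-\Phi_{t+1}A_0=w_{t+1}w_{t+1}^\top\Phi_{t+1}+(I-A_t)(A_t\Phi_t-\Phi_tA_0).$$
Since $(I-A_t)w_t=w_{t+1}/2$, this proves (2) by induction.

Now use $A_t-w_tw_t^\top=A_{t-1}$ to absorb the term $i=t$ in (2). This gives
$$2^t\Phi_tA_0u=A_{t-1}\,2^t\Phi_tu-\sum_{i=1}^{t-1}w_t\,\langle w_i,2^i\Phi_iu\rangle.$$
Take norms and apply Lemma 4.3. ∎

**Theorem 5.3** (Comparison inequality). *For every real polynomial $p$ with $p(0)=1$ and every $T\ge1$,*
$$\mathrm{err}(v^{(T)})\le\sqrt2\,\|p(H)\theta^*\|+(2/3)^T\|p\|_*.$$

*Proof.* Let $g_j=ES^{j+1}\theta^*$, so that $g_0=w_0$. From $E^\top E=I+\theta^*\theta^{*\top}$ we obtain
$$g_{j+1}=A_0g_j-(\theta^{*\top}S^{j+1}\theta^*)\,w_0.$$
The scalar in parentheses lies in $[0,1]$. Lemma 5.2 therefore gives
$$\mu_t(g_{j+1})\le1+\sum_{i=1}^t\mu_i(g_j).$$
Since $\sum_{i=0}^t\binom{i+j}j=\binom{t+j+1}{j+1}$, induction on $j$ yields $\mu_t(g_j)\le\binom{t+j}j$. The binomial theorem gives $\binom{t+j}j(3/4)^t(1/4)^j\le1$. Hence
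$$\|\Phi_tg_j\|\le2^{-t}\binom{t+j}j\le(2/3)^t\,4^j.\tag{3}$$

Because $p(0)=1$ and $EH^j\theta^*=2^jg_{j-1}$ for $j\ge1$,
$$E\theta^*=Ep(H)\theta^*-\sum_{j\ge1}2^jp_j\,g_{j-1}.$$
Apply $\Phi_T$ and use $\|\Phi_TE\|\le\sqrt2$ together with (3):
$$\|\xi_T\|\le\sqrt2\,\|p(H)\theta^*\|+(2/3)^T\sum_{j\ge1}2^j4^{j-1}|p_j|.$$
The last sum is at most $\|p\|_*$, and Theorem 4.4 finishes the proof. ∎

The polynomial $p$ appears only in the analysis, so it may depend on the entire prompt.

### 5.3 Main Result

*Proof of Theorem 4.5.* **(a)** By Lemma 4.3, the eigenvalues of $A_T$ on $V$ lie in $(0,1]$. Each eigenvalue of $(\det A_T)A_T^{-1}$ is a product of $d-1$ of them, so this operator has norm at most 1. Theorem 5.1 then gives $\|\xi_T\|\le2^{-T}/\det S$, and $\det S=\prod_i\lambda_i/(2L)$.

**(b)** The polynomial in Fact 3.4 satisfies $\|p\|_*\le(1+8\kappa)^k\le(9\kappa)^k$. Apply Theorem 5.3.

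**(c)** Let $k=\lfloor T/12\rfloor$ and
$$p(\lambda)=\frac{\mathcal T_k(1+2/\kappa-2\lambda)}{\mathcal T_k(1+2/\kappa)}.\tag{4}$$
On $[1/\kappa,1]$ the numerator is at most 1 in absolute value. By Fact 3.5, on this interval
$$|p|\le2(1+2/\sqrt\kappa)^{-k}\le2e^{-k/\sqrt\kappa}.$$
All zeros of $p$ are positive, so its coefficients alternate in sign and
$$\|p\|_*=p(-8)\le\mathcal T_k(19)\le38^k.$$
Since $38\,(2/3)^{12}<e^{-1}$, Theorem 5.3 gives
$$\mathrm{err}(v^{(T)})\le2\sqrt2\,e^{-k/\sqrt\kappa}+e^{-k}\le(2\sqrt2+1)\,e\cdot e^{-T/(12\sqrt\kappa)}.$$
The constant $(2\sqrt2+1)e$ is less than 11. ∎

### 5.4 Condition Number of the Written Context

The features of the written examples lie in the span of $H\theta^*,\dots,H^d\theta^*$. This span is all of $\mathbb R^d$ for almost every $(X,\theta^*)$, and in that case the whole context becomes well conditioned. Theorem 4.5 does not require this assumption.

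**Theorem 5.4.** *Suppose the matrix $[H\theta^*,\dots,H^d\theta^*]$ has smallest singular value $\sigma>0$. Let $X^{(t)}$ consist of the first $d$ columns of $C^{(t)}$. For all $t\ge9\ln(8^d/\sigma)$, the matrix $X^{(t)\top}X^{(t)}$ has condition number at most 8.*

*Proof.* We restrict $A_s$ and $\Phi_s$ to $V$. A unit vector in $V$ equals $Ex$ with $\|x\|\le1$, and $x=\sum_{j=1}^dc_jH^j\theta^*$ with $|c_j|\le1/\sigma$. Thus
$$\|\Phi_t\|\le\frac{(2/3)^t}{\sigma}\sum_{j=1}^d2^j4^{j-1}\le(2/3)^t\,\frac{8^d}\sigma\le(3/4)^t,$$
where the first step uses (3), the second sums the series, and the third uses $\ln(9/8)\ge1/9$.

Put $B_s=I-A_s$ and $\beta=\|B_t\|$. We claim that $\|\Phi_t\|\ge\beta^t$, and we may assume $\beta>0$. Let $u_t$ be a unit top eigenvector of $B_t$, and set $u_s=B_su_{s+1}$ for $s=t-1,\dots,0$.

Suppose $u_{s+1}$ has Rayleigh quotient at least $\beta$ for $B_{s+1}$. The same then holds for $B_s\succeq B_{s+1}$, so $\|u_s\|\ge\beta\|u_{s+1}\|$. For $B\succeq0$ and $Bu\neq0$, two applications of Cauchy–Schwarz give
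$$\frac{u^\top B^3u}{u^\top B^2u}\ge\frac{u^\top B^2u}{u^\top Bu}\ge\frac{u^\top Bu}{u^\top u}.$$
Hence $u_s$ has Rayleigh quotient at least $\beta$ for $B_s$. By downward induction, $\|\Phi_t^\top u_t\|=\|u_0\|\ge\beta^t$, which proves the claim.

It follows that $\beta\le3/4$, so $I/4\preceq A_t\preceq I$ on $V$. By Theorem 4.4, $A_t=E(\eta X^{(t)\top}X^{(t)})E^\top$. The singular values of $E$ lie in $[1,\sqrt2]$, so the eigenvalues of $\eta X^{(t)\top}X^{(t)}$ lie in $[1/8,1]$. ∎

### 5.5 Noisy Labels

Now let $y$ be arbitrary, and let $\widetilde\theta=(X^\top X)^{-1}X^\top y$. Put $P_0=\operatorname{diag}(I_d,0)$ and modify Definition 3.3 as follows:

- The query uses $(Q,P)=(I,P_0)$, which are the weights of [CLL+25]. The writer uses $(P_0,I)$.
- The step size is $\eta=1/L$, and the output is $v^{(T)}=-z^{(T)}_{1:d}$.
- The writer starts at $w^{(0)}=\eta^{3/2}\,\mathsf a\big(C^{(0)},\mathsf a(C^{(0)},e_{d+1};I,P_0);P_0,I\big)$.

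**Theorem 5.5.** *If $\|\widetilde\theta\|\le1$, this model achieves $\|v^{(T)}/\alpha-\widetilde\theta\|\le\epsilon$ after*
$$O\big(\min\{d\log(2\kappa)+\log(1/\epsilon),\ \sqrt\kappa\log(1/\epsilon)\}\big)$$
*loops.*

*Proof.* Write $C^{(t)}=[X^{(t)},y^{(t)}]$, $\Sigma_t=X^{(t)\top}X^{(t)}$ and $b_t=X^{(t)\top}y^{(t)}$. Let $\widetilde Ex=(x,\langle x,\widetilde\theta\rangle)$. Whenever $b_t=\Sigma_t\widetilde\theta$, we have
$$\mathsf a(C^{(t)},w;P_0,I)=\widetilde E\,\Sigma_tw_{1:d}.$$
Appending the row $\widetilde Ex$ adds $xx^\top$ to $\Sigma_t$ and $xx^\top\widetilde\theta$ to $b_t$. By induction, the writer stays in the range of $\widetilde E$, and $b_t=\Sigma_t\widetilde\theta$ for all $t$.

Therefore $A_t=\eta\Sigma_t$ and $w_t=\sqrt\eta\,w^{(t)}_{1:d}$ satisfy (1), with $A_0=H$ and $w_0=H^2\widetilde\theta$. They form a write-back sequence, since $w_0w_0^\top\preceq H^4\preceq H$.

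The query is $(q_t,\alpha)$, where $q_0=0$ and $q_{t+1}=q_t-A_t(q_t+\alpha\widetilde\theta)$. Hence $\widetilde\theta-v^{(T)}/\alpha=\Phi_T\widetilde\theta$. As in (3), Lemma 5.2 gives $\|\Phi_TH^{j+2}\widetilde\theta\|\le(2/3)^T4^j$. So every polynomial $f$ with $f(0)=1$ and $f'(0)=0$ satisfies
$$\|\Phi_T\widetilde\theta\|\le\|f(H)\widetilde\theta\|+(2/3)^T\|f\|_*.$$

If $p(0)=1$, then $f=p(2-p)$ meets these conditions, and $\|f\|_*\le3\|p\|_*^2$. The choice $p(\lambda)=\prod_i(1-L\lambda/\lambda_i)$ bounds the error by $3(2/3)^T(9\kappa)^{2d}$. The choice (4), with any degree $k$, bounds it by $6e^{-k/\sqrt\kappa}+3(2/3)^T38^{2k}$. Taking $k=\lceil\sqrt\kappa\ln(12/\epsilon)\rceil$ completes the proof. ∎

## 6 LOWER BOUNDS

### 6.1 Writing Is Necessary

**Definition 6.1** (Decoder). A decoder holds a context $C$, initially $[X,y]$, and a list of vectors in $\mathbb R^{d+1}$, initially constants. It runs a fixed program with three kinds of instruction:

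- *Call:* add $\mathsf a(C,z;Q,P)$ to the list, for a listed vector $z$.
- *Combine:* add a fixed linear combination of listed vectors to the list.
- *Write:* append a listed vector to $C$.

It outputs the first $d$ coordinates of a listed vector. The matrices and coefficients may differ between instructions. The program may depend on $n,d,L,\alpha,\epsilon$ and an upper bound on the condition number, but not otherwise on the prompt.

The model of [CLL+25], with any such weights and step sizes, is a decoder with no writes. Definition 3.3 is also a decoder.

**Theorem 6.2.** *Let $n\ge d\ge2$, $\kappa>1$ and $\epsilon\in(0,1)$. Suppose a decoder with $N$ calls and $W$ writes has generation error at most $\epsilon|\alpha|$ on every prompt with $\lambda_1=L$ and $\lambda_d\ge L/\kappa$. Then*
$$\min\Big\{3^N,\ \Big(1+\frac{2N}{W+1}\Big)^{W+1}\Big\}\ \ge\ 1+(\sqrt\kappa-1)\ln(1/\epsilon).$$

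*Proof.* Take $X=\sqrt L\operatorname{diag}(1,\dots,1,\rho)$, padded with zero rows, and $\theta^*=\tau e_d$ with $\tau=\pm1$. All entries of the context and the list are polynomials in $\rho$, initially of degree at most 1.

The writes divide the program into phases with $N_0,\dots,N_W$ calls. If all degrees are at most $D_i$ when phase $i$ begins, then each call in that phase raises the largest degree by at most $2D_i$. The output therefore has degree at most the odd number
$$D=\prod_{i=0}^W(1+2N_i).$$
Calls see the context only through $C^\top C$, whose initial value depends on $\rho$ only through $\lambda=\rho^2$. So the output $v(\lambda,\tau)$ is a polynomial in $\lambda$ of degree at most $(D-1)/2$.

Define
$$f(\lambda)=1-\frac{v_d(\lambda,1)-v_d(\lambda,-1)}{2\alpha}.$$
At $\lambda=0$ the two contexts coincide, so $f(0)=1$. The error guarantee gives $|f|\le\epsilon$ on $[1/\kappa,1]$. By Fact 3.5,
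$$\ln(1/\epsilon)\le\frac{D-1}2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{D-1}{\sqrt\kappa-1}.$$
Finally, $D\le3^N$ because $1+2N_i\le3^{N_i}$, and $D\le(1+2N/(W+1))^{W+1}$ by the AM–GM inequality. ∎

Without writes, the theorem gives $N\ge\frac12(\sqrt\kappa-1)\ln(1/\epsilon)$. For fixed $d\ge2$ and $\epsilon$, it also shows that every decoder needs $\Omega(\log\kappa)$ calls, and that a decoder with $O(\log\kappa)$ calls needs $\Omega(\log\kappa)$ writes. Theorem 4.5(a) attains both logarithmic orders.

### 6.2 Optimality among Bounded Krylov Methods

Conjugate gradient avoids the factor $\log\kappa$ by using step lengths that can be as large as $\kappa$. We now show that this factor is unavoidable when coefficients are bounded, even if they are chosen with full knowledge of the prompt.

**Definition 6.3.** Let $K\ge1$. A *$K$-bounded Krylov method* starts from $u_0=X^\top y/L=H\theta^*$ and computes
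$$u_{s+1}=\sum_{i=0}^s\big(a_{s,i}u_i+b_{s,i}Hu_i\big),\qquad\|a_s\|,\|b_s\|\le K.$$
The coefficients may depend arbitrarily on the prompt. After $N$ steps, the method outputs $u_N$.

This class contains gradient descent, heavy ball and Nesterov's method with their usual parameters, for an absolute constant $K$. It also contains our model. For $\|u\|\le1$,
$$(A_tu)_{1:d}=\tfrac12Hu_{1:d}+\tfrac12u_{d+1}H\theta^*+\sum_{i=1}^t\langle w_i,u\rangle(w_i)_{1:d},$$
and $\sum_{i=1}^t\langle w_i,u\rangle^2\le1$ by Lemma 4.3. Applying this to $u=w_t$ and $u=z^{(t)}/\alpha$ shows that a 5-bounded method computes $v^{(T)}/\alpha$ in $2T+1$ steps.

**Theorem 6.4.**

*(a) For every prompt, every $K$-bounded Krylov method, and all $N\ge0$ and $T\ge1$,*
$$\mathrm{err}(v^{(T)})\le\sqrt2\,\|u_N-\theta^*\|+9\,(2/3)^T(10K)^N.$$

*(b) Let $n\ge d\ge3$ and $\kappa\ge d^2$. There is a prompt with $\lambda_1=L$ and $\lambda_d\ge L/\kappa$ on which every $K$-bounded Krylov method with $\|u_N-\theta^*\|\le1/5$ has*
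$$N\ge\frac{d\ln(\kappa/d^2)}{2\ln(10K)}.$$

*Proof.* Fix the prompt, which fixes the coefficients. Then $u_s=r_s(H)\theta^*$, where $r_0(\lambda)=\lambda$ and $r_{s+1}=\sum_{i\le s}(a_{s,i}+b_{s,i}\lambda)r_i$. In particular, $r_s(0)=0$.

Let $R_s=\sum_{i\le s}\|r_i\|_*^2$. Cauchy–Schwarz gives $\|r_{s+1}\|_*\le9K\sqrt{R_s}$, so $R_{s+1}\le(10K)^2R_s$. Since $R_0=64$,
$$\|r_N\|_*\le8\,(10K)^N.\tag{5}$$
Part (a) is now Theorem 5.3 with $p=1-r_N$.

For part (b), let $m=d-1$ and $\delta=d^2/\kappa\le1$. Let $J$ be the $m\times m$ tridiagonal matrix with diagonal entries $1/2$ and neighboring entries $-1/4$. Its eigenvalues are $\sin^2(i\pi/(2d))\in[d^{-2},1]$ for $1\le i\le m$. Choose a prompt with
$$H=\operatorname{diag}(\delta J,1),\qquad\theta^*\propto(m,m-1,\dots,1,0).$$
Then $H\theta^*$ is a multiple of $e_1$. For $j\ge1$, the vector $H^j\theta^*$ is supported on the first $j$ coordinates and has norm at most $\delta^j$.

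Let $h=\lfloor m/2\rfloor\ge1$, and let $\Pi$ project onto the coordinates after $h$. Then
$$\|\Pi u_N\|\le(\delta/8)^{h+1}\|r_N\|_*\le\tfrac18\,\delta^{d/2}(10K)^N,$$
where the first step holds because only powers $j>h$ contribute, and the second uses (5) and $h+1\ge\max\{2,d/2\}$. On the other hand, $k^{-3}\sum_{i\le k}i^2$ decreases in $k$, so
$$\|\Pi\theta^*\|^2=\frac{\sum_{i\le m-h}i^2}{\sum_{i\le m}i^2}\ge\Big(\frac{m-h}m\Big)^3\ge\frac18.$$
An error of at most $1/5$ therefore requires $\|\Pi u_N\|\ge8^{-1/2}-1/5>1/8$. Hence $(10K)^N\ge\delta^{-d/2}$. ∎

By part (a), if any $K$-bounded method reaches error $\epsilon$ on a prompt in $N$ steps, then our fixed model reaches error $2\epsilon$ on that prompt in $O(N\log(10K)+\log(1/\epsilon))$ loops. By part (b) and Theorem 4.5(a), for $\kappa\ge d^3$ and recovery error $1/5$, its worst-case loop count is $\Theta(d\log\kappa)$. No method with constant $K$ has a smaller order.

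## 7 CONCLUSION

A looped Transformer can gain computational power from its own examples, although they add no information. With one identity-weight head and one write per loop, the dependence on the condition number becomes logarithmic in fixed dimension. No choice of weights achieves this with a frozen context.

Our results have three limits. First, they concern a construction, and we do not show that training finds it. Second, they assume exact arithmetic. Doubling the writer also amplifies rounding errors, and we make no claim about fixed precision. Third, the $d\log\kappa$ lower bound concerns the recovery error of bounded Krylov methods. Whether it holds for all decoders remains open.
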